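# Finite Support Identification and Linear Convergence for Structured Joint Sparse Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The structured joint sparse orthogonal nonnegative matrix factorization (SJSONMF) model for fault detection is trained by a proximal alternating nonnegative least squares (PANLS) algorithm. Its convergence theorem requires globally solved nonconvex subproblems and gives stationarity of accumulation points. This article proves that, for every nonnegative data matrix, every feasible initial point, and all positive proximal parameters, the supports of both factors stop changing after finitely many iterations and the whole sequence converges linearly. The limit is globally optimal on the identified supports, and the convergence factor obeys an explicit sharp bound. No genericity, strict complementarity, or second-order condition is needed, and the hard subproblem can be replaced by a closed-form step. If the graph-smoothed Gram matrix of the data is entrywise positive, all but $O(\log(1/\epsilon))$ iterates lie within $\epsilon$ of a local minimizer, with a constant polynomial in an explicit condition number. Finally, if there is no row sparsity constraint and the data have no zero row, a tie-breaking rule can replace the proximal terms.

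**Index Terms**—Finite identification, linear convergence, nonnegative matrix factorization (NMF), optimization algorithm, orthogonality constraint.

## I. INTRODUCTION

Data-driven fault detection by NMF computes a basis matrix once and then uses it for every new sample. It therefore matters whether the training algorithm settles on one basis, and how fast. Zhang, Xiu, and Zhang [1] introduced the SJSONMF model and the PANLS algorithm for this task. Their Theorem 1 states that the objective decreases, that accumulation points exist, and that these points are stationary. Its proof uses positive proximal parameters and global solutions of both subproblems.

General theory gives more. The Kurdyka–Łojasiewicz (KL) analysis of Attouch et al. [2] yields convergence of the whole sequence, at a rate that depends on an exponent left undetermined. Wang, Liu, and Chen [3] designed a closed-form support-set method for nonnegative orthogonality constraints, with whole-sequence convergence and an $O(\epsilon^{-2})$ bound for approximate stationarity. Very recently, Yang [4] proved whole-sequence convergence for a graph-regularized orthogonal semi-NMF model. Zhu et al. [5] obtained sublinear convergence, up to a residual error, for a federated sparse orthogonal NMF model.

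Linear rates follow from the KL exponent $1/2$. This exponent is known for homogeneous quadratic problems on the Stiefel manifold [6], for quadratic problems with nonnegative zero-norm constraints [7], and for $\ell_1$-norm principal component analysis [8]. It passes to finite minima by the calculus of Li and Pong [9]. The first step of our proof follows the same piecewise strategy.

However, a KL exponent gives neither the convergence factor nor the behavior of the supports. In SJSONMF, the support of the basis matrix is the grouping of the process variables, and a variable whose weight tends to zero could conceivably change groups forever. Classical identification results exclude such degeneracy by assumption [10]. Recent results without that assumption concern primal-dual methods for convex problems [11], [12].

The contributions of this article are the following.

1) For all nonnegative data and positive proximal parameters, PANLS identifies its supports in finitely many steps. It converges linearly to a global minimizer on those supports, with an explicit sharp bound on the factor (Theorem 1).
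2) These conclusions also hold for a closed-form basis update, so no global solver is needed.
3) Under an entrywise positivity condition, a nonasymptotic bound logarithmic in $1/\epsilon$ holds for the distance to a local minimizer (Theorem 2).
4) Without row sparsity and without zero data rows, the same conclusions as in 1) hold with no proximal terms, provided that ties are resolved in favor of the current support (Theorem 3).

*Notation:* The $j$th column of $W$ is $w_j$, and the transposed $j$th row of $H$ is $h_j$. For an index set $S$, $P_S$ is the coordinate projector and $A_S$ is the principal submatrix of $A$. Vectors indexed by $S$ are extended by zeros. Norms are Euclidean or Frobenius, and $\succeq$ is the semidefinite order; other matrix inequalities are entrywise. The symbol $\varepsilon_k$ denotes any scalar or vector of size $O(q^k)$ for some $q<1$, and $\gamma$ denotes a positive constant. Both may change between occurrences.

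## II. PRELIMINARY AND MODEL STRUCTURE

### A. SJSONMF Basics

Let $X\in\mathbb R_+^{m\times n}$, $1\le s\le r\le m$, and $\lambda\ge0$. Let $L$ be a graph Laplacian. We use only that $L$ is symmetric positive semidefinite with nonpositive off-diagonal entries. The model of [1] is

$$\min_{W\in\mathbb O,\ H\in\mathbb S_+} f(W,H)=\tfrac12\|X-WH\|^2+\lambda\operatorname{tr}(HLH^T). \tag{1}$$

Here $\mathbb O=\{W\in\mathbb R_+^{m\times r}:W^TW=I\}$, and $\mathbb S_+$ consists of the matrices in $\mathbb R_+^{r\times n}$ with at most $s$ nonzero rows. The columns of any $W\in\mathbb O$ have disjoint supports.

### B. Model Structure

For proximal parameters $\tau_1,\tau_2\ge0$, put

$$M=I+2\lambda L,\qquad N=M+\tau_2I,\qquad A=XM^{-1}X^T.$$

We call $A$ the graph-smoothed Gram matrix. For $W\in\mathbb O$, we have $f=\frac12\|X\|^2+\sum_j\phi(w_j,h_j)$, where

$$\phi(w,h)=\tfrac12h^TMh-w^TXh=-\tfrac12w^TAw+\tfrac12\|M^{-1/2}(Mh-X^Tw)\|^2. \tag{2}$$

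Thus, on fixed supports, (1) splits into eigenvalue problems, as observed for orthogonal NMF in [13]. The next lemma, proved in Appendix A, shows in particular that $A\ge0$.

**Lemma 1:** The matrices $M^{-t}$ and $N^{-t}$, $t>0$, are entrywise nonnegative and all have the same zero pattern.

## III. OPTIMIZATION ALGORITHM

Starting from a feasible point, PANLS alternates between

$$\min_{W\in\mathbb O}\ f(W,H^k)+\tfrac{\tau_1}2\|W-W^k\|^2, \tag{3}$$

$$\min_{H\in\mathbb S_+}\ f(W^{k+1},H)+\tfrac{\tau_2}2\|H-H^k\|^2. \tag{4}$$

Write $f^k=f(W^k,H^k)$, $S_j^k=\operatorname{supp}w_j^k$, and $\Gamma_k=\{j:h_j^k\ne0\}$.

### A. Update W

Up to a constant, the objective of (3) equals $-\langle W,C^k\rangle$, where $C^k$ has columns

$$c_j^k=Xh_j^k+\tau_1w_j^k\ge0.$$

No efficient exact method for this problem is known [3]. We call $W^{k+1}\in\mathbb O$ *admissible* if it satisfies the following two conditions.

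- **(W1)** For each $j$, $P_{S_j^{k+1}}c_j^k=\alpha_j^kw_j^{k+1}$, where $\alpha_j^k=\langle w_j^{k+1},c_j^k\rangle$.
- **(W2)** $\langle W^{k+1},C^k\rangle\ge\langle W,C^k\rangle$ for every $W\in\mathbb O$ with at most one nonzero entry outside $\operatorname{supp}W^k$.

For disjoint nonempty sets $S_1,\dots,S_r$, the maximum of $\langle W,C^k\rangle$ subject to $\operatorname{supp}w_j\subseteq S_j$ is $\sum_j\|P_{S_j}c_j^k\|$. It is attained by normalizing each $P_{S_j}c_j^k$; if this vector is zero, any nonnegative unit vector on $S_j$ will do (cf. [3, Proposition 3.2]). Hence every global solution of (3) is admissible, and every admissible update satisfies

$$\sum_j\alpha_j^k\ge\sum_j\beta_j^k\ge\langle W^k,C^k\rangle,\qquad \beta_j^k:=\|P_{S_j^k}c_j^k\|. \tag{5}$$

Given $C^k$, an admissible update costs $O(mr)$ operations. Compare the current sets with the at most $mr$ families obtained by moving one index into one set while keeping all sets nonempty, as in Hartigan's method for $k$-means. Then normalize on the best family. A better family found by any other solver, such as the penalty method [14] used in [1], may be taken instead.

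### B. Update H

By Lemma 1,

$$\hat h_j^k=N^{-1}(X^Tw_j^{k+1}+\tau_2h_j^k)\ge0. \tag{6}$$

Up to a constant, the objective of (4) equals $\frac12\sum_j\|N^{1/2}(h_j-\hat h_j^k)\|^2$. Its global solutions are therefore exactly those described in Step 2 below.

**Algorithm 1** (PANLS with admissible updates). Given a feasible $(W^0,H^0)$, repeat for $k=0,1,\dots$:

1. Choose an admissible $W^{k+1}$.
2. Set $h_j^{k+1}=\hat h_j^k$ for $s$ indices with the largest $\|N^{1/2}\hat h_j^k\|$, and set the other rows to zero.

Every run of the exact algorithm of [1] from a feasible point is a run of Algorithm 1.

### C. Convergence Analysis

**Definition 1:** A feasible point is *stationary* if $-\nabla_Wf$ and $-\nabla_Hf$ are regular normals to $\mathbb O$ and $\mathbb S_+$, respectively, at that point [15, Definition 6.3].

This implies stationarity in the sense of [1]. The main result follows, with its proof in Appendix B.

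**Theorem 1:** Let $\tau_1,\tau_2>0$. Every sequence generated by Algorithm 1 has the following properties.

1) It converges R-linearly to a stationary point $(W^*,H^*)$, and $f^k$ decreases Q-linearly to $f^*=f(W^*,H^*)$.

2) The sets $\operatorname{supp}W^k$ and $\operatorname{supp}H^k$ are constant for all large $k$. Denote the final values of $S_j^k$ and $\Gamma_k$ by $S_j$ and $\Gamma$.

3) The limit minimizes $f$ globally among the feasible points with $\operatorname{supp}w_j\subseteq S_j$ for all $j$ and $h_j=0$ for $j\notin\Gamma$. With $\sigma_j$ the largest eigenvalue of $A_{S_j}$,
$$f^*=\tfrac12\|X\|^2-\tfrac12\sum_{j\in\Gamma}\sigma_j.$$
If $W^*$ has no zero row, the limit is a local minimizer of (1). This is always the case when $A>0$ entrywise.

4) Let $\sigma_j'$ be the largest eigenvalue of $A_{S_j}$ strictly below $\sigma_j$, or $0$ if there is none. Let $\rho_j$ be the largest root in $[0,1)$ of
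$$\psi_j(t)=\big((\sigma_j+\tau_1)t-\tau_1\big)\big((1+\tau_2)t-\tau_2\big)-\sigma_j't.$$
Then, with an empty maximum read as zero,
$$\limsup_{k\to\infty}\|(W^k,H^k)-(W^*,H^*)\|^{1/k}\le\max_{j\in\Gamma}\rho_j<1. \tag{7}$$

The difficulty in 2) comes from entries that tend to zero. The proof isolates the part of the iterate in which supports might keep changing and rescales it to unit length. It then shows that the rescaled part converges to a nonnegative eigenvector, which is incompatible with further changes.

By Lemma 1, $A>0$ holds if some sample has only positive entries. It also holds if $X$ has no zero row, $\lambda>0$, and the graph is connected. In these cases there is a nonasymptotic bound, proved in Appendix C. The normalization $\|X\|=1$ below is obtained by scaling $X$ and $H$ by a common factor and $\tau_1$ by its square.

**Theorem 2:** Let $\tau_1,\tau_2>0$, $\|X\|=1$, and $A>0$ entrywise. Let $a>0$ be the smallest entry of $XN^{-1}X^T$, and put
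$$\kappa=\max\{2,\ 1/a,\ \tau_1,\ 1/\tau_1,\ \tau_2,\ 1/\tau_2,\ f^0\}.$$
There is an absolute constant $p$ such that, in Algorithm 1, the pair $(\operatorname{supp}W^k,\Gamma_k)$ changes at most $\kappa^p$ times. Moreover, for every $\epsilon\in(0,1)$, all but at most $\kappa^p\log(2/\epsilon)$ iterates lie within distance $\epsilon$ of a local minimizer of (1).

For example, if $L\mathbf 1=0$ and the entries of $X$ lie in $[x_-,x_+]$ with $x_->0$, then $1/a\le m(1+\tau_2)(x_+/x_-)^2$.

It is explained in [1, Remark 1] that nonconvex constraints obstruct the usual analysis without proximal terms. The next theorem, proved in Appendix D, removes this obstruction for the orthogonality constraint.

**Theorem 3:** Let $\tau_1=\tau_2=0$ and $s=r$, and suppose that $X$ has no zero row. Suppose that, for $k\ge1$, Algorithm 1 keeps $\operatorname{supp}W^{k+1}=\operatorname{supp}W^k$ whenever $\sum_j\alpha_j^k=\sum_j\beta_j^k$. Then statements 1)–4) of Theorem 1 hold, with $\rho_j=\sigma_j'/\sigma_j$.

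This tie-breaking rule can always be followed. For $k\ge1$, the vector $c_j^k=Aw_j^k$ is positive on $S_j^k$, so normalizing it on $S_j^k$ preserves the support.

## IV. EXAMPLES

All examples use $\lambda=0$ and exact updates.

### A. The Bound (7) Is Attained

Let $\tau_1,\tau_2>0$, $r=s=1$, and $X=\operatorname{Diag}(\sqrt\sigma,\sqrt{\sigma'})$ with $\sigma>\sigma'>0$. If $w^0>0$, then $w^k,h^k>0$ for $k\ge1$, and $w^*=(1,0)^T$ by Theorem 1. Put $\alpha=\sigma+\tau_1$. The pair of second entries of $w^k$ and $h^k$ is multiplied at each step by a matrix tending to

$$\frac1\alpha\begin{pmatrix}\tau_1&\sqrt{\sigma'}\\[2pt] \dfrac{\tau_1\sqrt{\sigma'}}{1+\tau_2}&\dfrac{\sigma'+\alpha\tau_2}{1+\tau_2}\end{pmatrix}.$$

This matrix is positive, and its characteristic polynomial is proportional to $\psi_1$. The positive pair therefore decays with factor exactly $\rho_1$, the Perron root. Strict complementarity fails at this limit, and the identified support is strictly larger than $\operatorname{supp}w^*$.

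### B. Two Hypotheses Cannot Be Dropped

With the same data, $w=(0,1)^T$ and $h=\sqrt{\sigma'}\,w$ form a fixed point that is not a local minimizer. Thus local minimality in 3) needs a hypothesis.

Next, take $X=H^k=(1,1)^T$, $r=s=2$, and $\tau_1=\tau_2=0$. Then $W^k$ may alternate between the two permutation matrices. Thus Theorem 3 needs a tie-breaking rule.

## V. CONCLUSION

With positive proximal parameters, PANLS fixes its supports after finitely many steps and converges linearly on all nonnegative data, even with closed-form updates. The identified supports need not be globally optimal. Bounding the number of support changes for general data remains open here, as do the cases of vanishing proximal parameters outside Theorem 3.

## APPENDIX A

### A. Proof of Lemma 1

Choose $d$ larger than every eigenvalue of $M$. Then $B=dI-M$ is entrywise nonnegative and has spectral radius below $d$. For $\tau\ge0$ and $t>0$,
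$$(M+\tau I)^{-t}=(d+\tau)^{-t}\big(I-B/(d+\tau)\big)^{-t}$$
is a convergent power series in $B$ with all coefficients positive. Both claims follow. ∎

### B. A Quadratic Residual Bound

The following is a form of the classical residual bound for Rayleigh quotients.

**Lemma 2:** For each symmetric $B$, there is $\gamma$ such that $\operatorname{dist}(x^TBx,\operatorname{spec}B)\le\gamma\|Bx-\nu x\|^2$ for all unit vectors $x$ and all real $\nu$.

*Proof:* We may assume that $B$ has at least two distinct eigenvalues. Let $g$ be the least distance between two of them, and let $\sigma$ be an eigenvalue nearest to $\nu$. Then $|\sigma-\nu|\le\|Bx-\nu x\|$. Expansion in eigenvectors gives
$$|x^TBx-\sigma|\le\|Bx-\sigma x\|^2/g\le4\|Bx-\nu x\|^2/g.\qquad∎$$

### C. Power Iteration With Switching

**Lemma 3:** Let $T_k$ range over a finite set of symmetric positive semidefinite matrices, and let $\Pi_k$ be coordinate projectors. Suppose that $\Delta_k=\Pi_k-\Pi_{k-1}$ satisfies $\|\Delta_kx\|^2\le\gamma\langle x,T_kx\rangle$ for all $x$. Let $u^k$ be unit vectors with $\Pi_{k-1}u^k=u^k$, let $t_k\ge0$, and put $\mu_k=\langle u^k,T_ku^k\rangle$. Assume that $\liminf\mu_k>0$ and

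- **(L1)** $t_ku^{k+1}=\Pi_kT_ku^k+\varepsilon_k$;
- **(L2)** $t_k\ge\|\Pi_{k-1}T_ku^k\|-\varepsilon_k$;
- **(L3)** $\mu_k\ge\langle u^k,T_{k-1}u^k\rangle-\varepsilon_k$.

Then $u^k$ converges, and $t_k$ tends to a positive limit.

*Proof:* Put $d^k=u^{k+1}-u^k$ and $e^k=\Pi_{k-1}T_ku^k-\mu_ku^k$. Since $e^k\perp u^k$ and all quantities are bounded, (L2) gives
$$t_k-\mu_k\ge\sqrt{\mu_k^2+\|e^k\|^2}-\mu_k-\varepsilon_k\ge\gamma\|e^k\|^2-\varepsilon_k. \tag{A1}$$
By (L1), $\langle u^{k+1},T_ku^k\rangle=t_k+\varepsilon_k$. Expanding $\langle d^k,T_kd^k\rangle$ and using (L3) at $k+1$, we obtain
$$\mu_{k+1}-\mu_k\ge2(t_k-\mu_k)+\langle d^k,T_kd^k\rangle-\varepsilon_k. \tag{A2}$$
Hence there is a fixed positive geometric sequence $\eta_k\to0$ with
$$\mu_{k+1}-\mu_k+\eta_k\ge\gamma\|e^k\|^2+\langle d^k,T_kd^k\rangle. \tag{A3}$$
It follows that $\mu_k$ has a limit $\mu>0$ and that $e^k\to0$. The numbers $g_k=\mu-\mu_k+\sum_{i\ge k}\eta_i$ decrease to zero, and the left side of (A3) equals $g_k-g_{k+1}$.

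Apply Lemma 2 to the finitely many matrices $\Pi_{k-1}T_k\Pi_{k-1}$. It shows that $\mu_k$ lies within $O(\|e^k\|^2)$ of a fixed finite set. This set must contain $\mu$, so $|\mu-\mu_k|=O(\|e^k\|^2)$ for large $k$. Thus
$$g_k\le\gamma(g_k-g_{k+1})+\varepsilon_k,$$
which forces $g_k$ to decay geometrically. By (A1)–(A3), so do $e^k$, $\langle d^k,T_kd^k\rangle$, $\mu_k-\mu$, and $t_k-\mu$.

Now (L1) and the definition of $e^k$ give $\mu d^k=\Delta_kT_ku^k+\varepsilon_k$. Since $\Delta_k^3=\Delta_k$, this implies $d^k=\Delta_k^2d^k+\varepsilon_k$. Finally,
$$\|\Delta_k^2d^k\|^2=\|\Delta_kd^k\|^2\le\gamma\langle d^k,T_kd^k\rangle.$$
Therefore $d^k$ decays geometrically, and $u^k$ converges. ∎

## APPENDIX B
## PROOF OF THEOREM 1

### A. Statement 1)

Put $\delta_k^2=\tau_1\|W^{k+1}-W^k\|^2+\|H^{k+1}-H^k\|^2$. By (5) and the optimality of $H^{k+1}$,
$$f^k-f^{k+1}\ge\tfrac12\min\{1,\tau_2\}\,\delta_k^2. \tag{A4}$$
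Since $f\ge0$, the values $f^k$ decrease to a limit $f^*$, and $\delta_k\to0$.

*Linear convergence.* Fix $j$, and let $w=w_j^{k+1}$ and $h=h_j^{k+1}$ have supports $S$ and $Q$. Optimality in the positive entries of $h$, and (W1), give
$$M_Qh_Q=X_{SQ}^Tw_S+O(\delta_k),\qquad X_{SQ}h_Q=(\alpha_j^k-\tau_1)w_S+O(\delta_k).$$
Set $B=X_{SQ}M_Q^{-1}X_{SQ}^T$, with $B=0$ if $Q$ is empty. Eliminating $h_Q$ and completing the square yield
$$\|Bw_S-(\alpha_j^k-\tau_1)w_S\|=O(\delta_k),\qquad \phi(w,h)=-\tfrac12w_S^TBw_S+O(\delta_k^2).$$

Only finitely many matrices $B$ occur. By Lemma 2, $f^{k+1}$ lies within $O(\delta_k^2)$ of a fixed finite set. This set must contain $f^*$, so for large $k$,
$$f^{k+1}-f^*\le\gamma(f^k-f^{k+1}).$$
Thus $f^k$ converges Q-linearly. By (A4), $\delta_k$ decays geometrically, and the iterates converge R-linearly to a feasible point.

*Stationarity.* Let $C^*$ and $\alpha_j$ be the limits of $C^k$ and $\alpha_j^k$. Suppose that row $i$ of $W^*$ is zero. For $t>0$, replace one column $w_l^*$ by $(w_l^*+te_i)/\sqrt{1+t^2}$, where $e_i$ is the $i$th unit vector. The resulting matrix is a competitor in (W2) for all large $k$. Passing to the limit gives
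$$\alpha_l\ge(\alpha_l+tC^*_{il})/\sqrt{1+t^2}.$$
Letting $t\downarrow0$ and using $C^*\ge0$, we conclude that
$$\text{every zero row of }W^*\text{ is a zero row of }C^*. \tag{A5}$$

If $W\in\mathbb O$ is near $W^*$, its nonzero entries outside $\operatorname{supp}W^*$ lie in zero rows of $W^*$. By (A5) and the limit of (W1),
$$\langle W,C^*\rangle=\sum_j\alpha_j\langle w_j,w_j^*\rangle\le\sum_j\alpha_j=\langle W^*,C^*\rangle.$$
So $W^*$ locally minimizes the limiting problem (3). By continuity, $H^*$ globally minimizes the limiting problem (4). The proximal terms have zero gradient at these points. At a local minimizer of a smooth function, the negative gradient is a regular normal [15, Theorem 6.12], which proves stationarity.

### B. Statement 2)

*Step 1: Symmetric form of the iteration.* We write the algorithm as a generalized power iteration, in the spirit of [16]. Define
$$z_j^k=\begin{pmatrix}\sqrt{\tau_1}\,w_j^k\\N^{1/2}h_j^k\end{pmatrix},\qquad K=\begin{pmatrix}\sqrt{\tau_1}\,I&XN^{-1/2}\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&\tau_2N^{-1}\end{pmatrix}.$$
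Then $c_j^k=Kz_j^k$. By Lemma 1 and (6), $K$, $E$, and $z_j^k$ for $k\ge1$ are nonnegative. We speak of the $w$-coordinates and $h$-coordinates of block $j$, and stack the blocks into $z^k$.

We have $\alpha_j\ge\tau_1>0$ and $|\beta_j^k-\alpha_j^{k-1}|\le\|c_j^k-c_j^{k-1}\|$. Statement 1) therefore gives
$$\alpha_j^k=\alpha_j+\varepsilon_k,\qquad\beta_j^k=\alpha_j+\varepsilon_k. \tag{A6}$$
From now on $k$ is large. By (W1) and (6),
$$\hat z_j^k:=\begin{pmatrix}\sqrt{\tau_1}\,w_j^{k+1}\\N^{1/2}\hat h_j^k\end{pmatrix}=\Big(\frac1{\alpha_j^k}K^TP_{S_j^{k+1}}K+E\Big)z_j^k. \tag{A7}$$
Let $\Pi_k$ delete the $h$-coordinates of the blocks outside $\Gamma_{k+1}$. Step 2 of Algorithm 1 implies
$$z^{k+1}=\Pi_k\hat z^k,\qquad\|\Pi_k\hat z^k\|\ge\|\Pi_{k-1}\hat z^k\|. \tag{A8}$$

Let $T_k$ be block diagonal with blocks
$$T_{k,j}=\alpha_j^{-1}K^TP_{S_j^{k+1}}K+E.$$
These matrices are symmetric, positive semidefinite, and nonnegative, and they range over a finite set. Also,
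$$(\alpha_j^k)^2-(\beta_j^k)^2=\alpha_j\langle z_j^k,(T_{k,j}-T_{k-1,j})z_j^k\rangle. \tag{A9}$$

*Step 2: Isolating the oscillation.* Call a coordinate *live* if it is positive in infinitely many $z^k$. Call it *oscillating* if it is live and also vanishes infinitely often. Since $N^{-1/2}\ge0$, the support of $z^k$ determines those of $W^k$ and $H^k$. It therefore suffices to exclude oscillating coordinates. Suppose that one exists.

Join live coordinates $b,b'$ if $(T_k)_{bb'}>0$ for infinitely many $k$. Let $D$ be the union of the connected components that contain an oscillating coordinate, and put $v^k=P_Dz^k$.

For large $k$, all nonlive coordinates of $z^k$ vanish, and $T_k$ does not couple $D$ to any other live coordinate. The matrix in (A7) has the same zero pattern as $T_{k,j}$. Hence, by (A6),
$$P_D\hat z^k=P_DT_kv^k+\varepsilon_k\|v^k\|. \tag{A10}$$
In particular, $v^k=0$ would imply that all later $v^{k'}$ vanish. This is impossible because $D$ is live. Put
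$$u^k=v^k/\|v^k\|,\qquad t_k=\|v^{k+1}\|/\|v^k\|.$$

*Step 3: Applying Lemma 3.* We use the principal submatrices of $T_k$ and $\Pi_k$ on $D$. The matrix $\Delta_k$ acts only on $h$-coordinates, where $E$ is positive definite. Since $T_k\succeq E$, the condition on $\Delta_k$ holds. Relations (A8) and (A10) give $\Pi_{k-1}u^k=u^k$ and (L1).

On live coordinates outside $D$, both $\Pi_k$ and $\Pi_{k-1}$ are the identity. On nonlive coordinates, $\Pi_k\hat z^k$ vanishes. The inequality in (A8) therefore remains true after restriction to $D$. Together with (A10), this gives (L2).

For (L3), let $i$ belong to exactly one of $S_j^k$ and $S_j^{k+1}$. As $k$ is large, the $w$-coordinate $i$ of block $j$ is oscillating. Whenever $i\in S_j^{k'+1}$, we have $(T_{k',j})_{ib}\ge\sqrt{\tau_1}K_{ib}/\alpha_j$. So every live coordinate $b$ of this block with $K_{ib}>0$ lies in $D$, and $(Kz_j^k)_i=(Kv_j^k)_i$. Consequently, $z_j^k$ may be replaced by $v_j^k$ in (A9). By (5) and (A6),
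$$\begin{aligned}0\le\sum_j(\alpha_j^k-\beta_j^k)&=\sum_j\frac{\alpha_j}{\alpha_j^k+\beta_j^k}\langle v_j^k,(T_{k,j}-T_{k-1,j})v_j^k\rangle\\&=\tfrac12\langle v^k,(T_k-T_{k-1})v^k\rangle+\varepsilon_k\|v^k\|^2.\end{aligned} \tag{A11}$$
This is (L3).

Finally, $T_{k-1}$ and $u^k$ are nonnegative. The diagonal entries of $T_{k-1}$ on $\operatorname{supp}u^k$ are bounded away from zero. Thus (L3) gives $\liminf\mu_k>0$. By Lemma 3, $u^k$ converges to a unit vector $u\ge0$, and $t_k\to\mu>0$.

*Step 4: Contradiction.* Coordinates in $\operatorname{supp}u$ are eventually positive, so none of them oscillates. Every component of $D$ contains an oscillating coordinate. Hence some edge joins $b'\in\operatorname{supp}u$ to $b\in D\setminus\operatorname{supp}u$. We claim that
$$(\Pi_k)_{bb}=1\quad\text{and}\quad(T_k)_{bb'}>0\quad\text{for infinitely many }k. \tag{A12}$$

This is clear if $(\Pi_k)_{bb}=1$ for all large $k$. Otherwise $b$ is an $h$-coordinate of a block $j$ with $h_j^k=0$ infinitely often. The coordinate $b'$ lies in the same block and is eventually positive. It is therefore a $w$-coordinate $i$ with $i\in S_j^{k+1}$ for all large $k$. Thus $(T_k)_{bb'}$ eventually equals the constant $\sqrt{\tau_1}K_{ib}/\alpha_j$, which is positive because $b$ and $b'$ are joined. Since $b$ is live, $(\Pi_k)_{bb}=1$ infinitely often. This proves (A12).

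Take limits in (L1) along the indices in (A12). Since the $T_k$ are nonnegative and finite in number, we get $\mu u_b\ge\gamma u_{b'}>0$. This contradicts $u_b=0$ and proves 2).

### C. Statement 3)

Fix $j\in\Gamma$ and drop this index. For large $k$, we have $h^{k+1}=\hat h^k$ and $\operatorname{supp}w^k=S$. In the limit,
$$Mh^*=X^Tw^*,\qquad A_Sw^*=(\alpha-\tau_1)w^*.$$
By the Perron–Frobenius theorem, $A_S$ has a unit eigenvector $x\ge0$ for $\sigma$. Put $y=M^{-1}X^Tx\ge0$ and
$$\theta_k=x^Tc^k+\tau_2y^Th^k=\tau_1x^Tw^k+y^TNh^k.$$
Using (W1) in the first expression and (6) in the second gives
$$\theta_k=\alpha^kx^Tw^{k+1}+\tau_2y^Th^k,\qquad\theta_{k+1}=(\sigma+\tau_1)x^Tw^{k+1}+\tau_2y^Th^k.$$

Suppose that $\alpha-\tau_1<\sigma$. Since $x^Tw^{k+1}>0$, the sequence $\theta_k$ is eventually positive and increasing. On the other hand, $x$ and $w^*$ belong to different eigenvalues, so $x^Tw^*=0$ and $x^TXM^{-1}X^Tw^*=0$. By nonnegativity and Lemma 1, also $y^Th^*=x^TXM^{-2}X^Tw^*=0$. Thus $\theta_k\to0$, a contradiction. Hence $\alpha_j=\sigma_j+\tau_1$ for every $j\in\Gamma$, and (2) gives the claimed optimality and value.

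Next, suppose that $H^*$ has fewer than $s$ nonzero rows. Since it solves the limiting problem (4), Section III-B shows that
$$h_j^*=0\ \Longrightarrow\ X^Tw_j^*=0. \tag{A13}$$

Assume now that $W^*$ has no zero row. Then $\operatorname{supp}w_j^*=S_j$, and all nearby feasible $W$ have these same supports. If $H^*$ has $s$ nonzero rows, all nearby feasible $H$ vanish outside $\Gamma$, and local minimality follows. Otherwise, (A13) shows that the rows of $X$ in $S_j$ vanish for $j\notin\Gamma$. Then $\phi(w_j,h_j)\ge0$ for those $j$, and local minimality follows again.

Finally, let $A>0$. Then (A13) excludes $H^*=0$. For a nonzero row $j$, column $j$ of $C^*$ is at least $Aw_j^*>0$. By (A5), $W^*$ has no zero row.

### D. Statement 4)

Once the supports are fixed, the blocks outside $\Gamma$ are constant. Fix $j\in\Gamma$ and drop this index. If $\sigma=0$, then $w^k$ is constant and $h^{k+1}=\tau_2N^{-1}h^k$. The factor is then at most $\tau_2/(1+\tau_2)=\rho$.

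Let $\sigma>0$, and put $t_0=\max\{\tau_1/\alpha,\ \tau_2/(1+\tau_2)\}$. Since $\psi(t_0)\le0<\psi(1)$, the number $\rho\in[t_0,1)$ is the larger root of $\psi$. By (A7), $z^{k+1}=F(z^k)$, where
$$F(z)=K^TP_SKz/\|P_SKz\|+Ez.$$
This map is smooth near the limit, with Jacobian
$$J=\alpha^{-1}K^T(P_S-w^*w^{*T})K+E\succeq0.$$
Let $U$ be the eigenspace of $A_S$ for $\sigma$. Let $R$ be the projector onto the orthogonal complement of $U$ in $\mathbb R^S$, and put $J_0=\alpha^{-1}K^TRK+E$.

*The eigenvalues of $J_0$ are at most $\rho$.* Let $t>t_0$ be an eigenvalue with eigenvector $z=(y;N^{1/2}h)$, and put $u=RKz/\alpha$. Then
$$ty=\sqrt{\tau_1}\,u,\qquad(tN-\tau_2I)h=X^Tu.$$
The matrix $tN-\tau_2I$ is positive definite, so $u\ne0$. Substitution into the definition of $u$ gives
$$(\alpha t-\tau_1)\|u\|^2=t\,u^TX(tN-\tau_2I)^{-1}X^Tu,$$
while $u^TAu\le\sigma'\|u\|^2$. If $t\ge1$, then $tN-\tau_2I\succeq tM$, which gives the contradiction $\sigma\le\sigma'$. If $t<1$, then $M\succeq I$ gives
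$$tN-\tau_2I\succeq\big((1+\tau_2)t-\tau_2\big)M.$$
Hence $\psi(t)\le0$, and $t\le\rho$.

*The spectrum of $J$ lies in $[0,\rho]\cup\{1\}$.* The rank of $J-J_0$ is at most $\dim U-1$. So at most $\dim U-1$ eigenvalues of $J$ exceed $\rho$. For each $x\in U$ orthogonal to $w^*$, direct substitution shows that $J$ fixes $(\sqrt{\tau_1}\,x;N^{1/2}M^{-1}X^Tx)$. These vectors form a space of dimension $\dim U-1$, which proves the claim.

The differences $d^k=z^{k+1}-z^k$ satisfy $d^{k+1}=(J+B_k)d^k$ with $B_k\to0$. For any such recursion, Pituk's theorem [17] states that either $d^k=0$ eventually, or $\|d^k\|^{1/k}$ converges to the modulus of an eigenvalue of $J$. By 1), this limit is below one, so it is at most $\rho$. Summing the tails bounds the convergence factor of $z^k$ by $\rho$. Since $(w^{k+1},h^{k+1})$ is a smooth function of $z^k$, (7) follows. ∎

*Remark 1:* The linear convergence argument in Appendix B-A does not use the signs of the entries of $X$ or $L$. Global solutions of (3) satisfy (W1) for any real $X$, by the Lagrange condition on their own supports. Hence exact PANLS with $\tau_1,\tau_2>0$ converges R-linearly for every real $X$ and every symmetric positive semidefinite $L$.

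## APPENDIX C
## PROOF OF THEOREM 2

Write $x\lesssim y$ if $x\le\kappa^py$ for some absolute constant $p$. Lemma 1 gives $M^{-1}-N^{-1}=\tau_2M^{-1}N^{-1}\ge0$, so all entries of $A$ are at least $a$. Since $\operatorname{tr}A\le1$, we have $r\le m\le1/a$. Also,
$$\|H^k\|=\|W^kH^k\|\le1+\sqrt{2f^0},$$
so $\alpha_j^k,\beta_j^k\lesssim1$. By (6), every entry of $X\hat h_j^k$ is at least $a$. Thus, for $k\ge1$, $|\Gamma_k|=s$, and each $j\in\Gamma_k$ satisfies $\|h_j^k\|\ge a$ and $c_j^k\ge a\mathbf 1$.

*Counting changes.* Call step $k\ge1$ *exceptional* in any of the following cases. In each case, $f^k-f^{k+1}\gtrsim1$.

- $\Gamma_{k+1}\ne\Gamma_k$. Then $\delta_k\ge a$, and (A4) applies.
- $W^k$ has a zero row. Add its index to $S_j^k$ for some $j\in\Gamma_k$. By (W2), the objective of (3) decreases by at least $\sqrt{(\beta_j^k)^2+a^2}-\beta_j^k\gtrsim1$, and hence so does $f$.
- $W_{ij}^k=0<W_{ij}^{k+1}$ for some $(i,j)$. If $j\in\Gamma_k$, then (W1) gives $W_{ij}^{k+1}\ge a/\alpha_j^k\gtrsim1$. If $j\notin\Gamma_k$, then $c_j^k=\tau_1w_j^k$, and (W1) gives $\alpha_j^k=0$, so $w_j^{k+1}\perp w_j^k$. In both cases (A4) applies.

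The number of exceptional steps is therefore $\lesssim1$. Call step $k\ge1$ *regular* if neither $k$ nor $k+1$ is exceptional. In a regular step, $\operatorname{supp}W^{k+1}\subseteq\operatorname{supp}W^k$, and both sets have $m$ elements, so they coincide. This proves the first assertion. It also shows that the number of maximal runs of regular steps is $\lesssim1$.

*Contraction within a run.* During a run, the sets $S_j$ and $\Gamma$ are fixed, and the blocks outside $\Gamma$ are constant. Define $(\bar W,\bar H)$ by replacing each block $j\in\Gamma$ by $(x,M^{-1}X^Tx)$, where $x>0$ is the unit Perron vector of $A_{S_j}$. Then $\bar W$ has no zero row and $\bar H$ has $s$ nonzero rows. As in Appendix B-C, this point minimizes $f$ on these supports and is a local minimizer of (1). Let $\bar f$ be its value.

Fix $j\in\Gamma$, and let $\sigma\le1$ be the Perron root of $A_S$, where $S=S_j$. From $\sigma x=A_Sx$ we get $x_i\ge a$ on $S$. The matrix $A_S-axx^T$ is nonnegative and has the positive eigenvector $x$, so its spectral radius is $\sigma-a$. Thus all other eigenvalues of $A_S$ are at most $\sigma-a$.

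For a step $k$ of the run, put $w=w_j^{k+1}$, $h=h_j^{k+1}$, and $\nu=\alpha_j^k-\tau_1$. By (6) and (W1),
$$\|Mh-X^Tw\|\lesssim\delta_k,\qquad\|A_Sw-\nu w\|\lesssim\delta_k.$$
Take the inner product of the second residual with $x$. Since $x^Tw\ge a$, we obtain $|\sigma-\nu|\lesssim\delta_k$, and so $\|A_Sw-\sigma w\|\lesssim\delta_k$. The spectral gap and $x^Tw\ge0$ then give
$$\|w-x\|\lesssim\delta_k,\qquad\sigma-w^TAw\lesssim\delta_k^2.$$
Summing over $j$ and using (2) and (A4), we find
$$\|(W^{k+1},H^{k+1})-(\bar W,\bar H)\|^2+(f^{k+1}-\bar f)\lesssim\delta_k^2\lesssim f^k-f^{k+1}\le f^k-\bar f.$$

Hence $f^k-\bar f$, which is initially at most $\kappa$, contracts by a factor $1-\kappa^{-p'}$ at each step of the run, where $p'$ is absolute. The same display shows that the number of iterates of the run farther than $\epsilon$ from $(\bar W,\bar H)$ is $\lesssim\log(2/\epsilon)$. Summing over the runs and adding the nonregular steps completes the proof. ∎

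## APPENDIX D
## PROOF OF THEOREM 3

Since $s=r$, problem (4) is strongly convex, and $h_j^k=M^{-1}X^Tw_j^k$ for $k\ge1$. Thus
$$f^k-f^{k+1}\ge\tfrac12\delta_k^2,\qquad\text{where now }\delta_k=\|H^{k+1}-H^k\|.$$
With this in place of (A4), the argument of Appendix B-A shows that $f^k$ converges Q-linearly and $H^k$ converges R-linearly. It does not yet give convergence of $W^k$.

The numbers $\alpha_j^k=(h_j^{k+1})^TMh_j^k$ converge geometrically. Their limits $\alpha_j$ are positive, because
$$(h_j^k)^TMh_j^k=(w_j^k)^TAw_j^k\ge\min_iA_{ii}>0.$$
Hence (A6)–(A9) hold with $E=0$ and $\Pi_k=I$. In particular,
$$z_j^{k+1}=(\alpha_j/\alpha_j^k)\,T_{k,j}z_j^k. \tag{A14}$$

Discard finitely many steps so that every remaining $T_k$ occurs infinitely often. Let $V_j$ be the span of the vectors that are eigenvectors of all the $T_{k,j}$, with an eigenvalue independent of $k$. These symmetric matrices agree on $V_j$ and preserve both $V_j$ and $V_j^\perp$. Let $v_j^k$ be the projection of $z_j^k$ onto $V_j^\perp$. Then (A9) and (A14) hold with $v$ in place of $z$.

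Suppose that $v^k$ never vanishes, and define $u^k$ and $t_k$ as before. Relation (A14) gives (L1) and (L2), and the computation (A11) gives (L3). Moreover, $u^k$ lies in the range of $T_{k-1}$. So $\langle u^k,T_{k-1}u^k\rangle$ is at least the smallest positive eigenvalue in a finite family, and $\liminf\mu_k>0$.

By Lemma 3, $u^k\to u$ and $t_k\to\mu$. Since each $T_k$ recurs, (L1) gives $T_ku=\mu u$ for every $k$. Then $u_j\in V_j\cap V_j^\perp$ for all $j$, which contradicts $\|u\|=1$.

Hence $v^k$ vanishes at some step, and by (A14) at all later steps. By (A9), $\alpha_j^k=\beta_j^k$ from then on, and the tie-breaking rule fixes $\operatorname{supp}W^k$. Since $h_j^k=M^{-1}X^Tw_j^k$ with $M^{-1}X^T\ge0$, the support of $H^k$ is fixed as well. Finally,
$$w_j^{k+1}=P_{S_j}Xh_j^k/\alpha_j^k$$
converges R-linearly. The proofs of stationarity and of statements 3) and 4) in Appendix B now apply with $\tau_1=\tau_2=0$ and $\Gamma=\{1,\dots,r\}$. ∎
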